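# How Much Can the Margin Distribution Help? Tight Bounds for Margin Ratios of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lv, Yang and Zhou bound the generalization gap of a cascaded deep forest by $O(\frac{\ln m}{m}+\lambda\sqrt{\frac{\ln m}{m}})$, where $\lambda$ is the standard deviation of the training margins divided by their mean. We determine how far this bound can be improved. We introduce margin ratios $\lambda_j$ of every order $j$ and prove upper and lower bounds that match up to constants, for small margins and base classes of sufficiently large rank $n$. With $\lambda$ alone, $\ln m$ can be replaced by $\ln n$, and for large $m$ by nothing smaller. If the training margins take $j$ distinct values, the right factor is $j\ln n$, until it reaches the usual logarithm. Consequently, enlarging every training margin can make the best possible guarantee worse by an unbounded factor. We also find the critical exponent for averaging rank over layers, and show that the benefit of zero variance disappears with three classes.

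## 1 Introduction

A deep forest [2] processes its input through a cascade of forests, each of which receives the predictions of its predecessors. Lv, Yang and Zhou [1] study a version whose output is a weighted vote $F=\sum_t\alpha_th_t$, with $h_t$ in a class $\mathcal H_t$ that grows with depth. Up to lower-order terms and constants, their theorem states that

$$\Pr_D[yF<0]-\Pr_S[yF<r]\lesssim\frac{\mu}{m}+\lambda\sqrt{\frac{\mu}{m}},\qquad \mu=\frac{\ln m\cdot\ln(2\sum_t\alpha_t|\mathcal H_t|)}{r^2}+\ln\frac2\delta. \tag{1}$$

Their algorithm, mdDF, tries to make $\lambda$ small by penalizing margins on both sides of a target value.

Bound (1) does not establish that large margins deserve a penalty. If the mean margin is at least $2r$, Chebyshev's inequality gives $\Pr_S[yF<r]\le4\lambda^2$. For a single base class, (1) then follows from the $k$th margin bound of Gao and Zhou [4], which only improves as margins grow. We ask whether the variance, or any higher moment, contains further information about generalization, and how much.

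### 1.1 Our results

In Section 2 we define the *margin ratio of order $j$* by

$$\lambda_j^2=\min_{\gamma_1,\dots,\gamma_j\in[r,\infty]}\ \mathbb E_S\prod_{i=1}^j\Big(1-\frac{yF(x)}{\gamma_i}\Big)^2,\qquad\lambda_0=1. \tag{2}$$

Consider a base class with $N$ members whose linear span has dimension $n$. Put $K=\ln N/r^2$, and suppose that $\Pr_S[yF<r]\le\tau$. Sections 3 and 4 show that, in the parameter range of Theorem 2, the worst-case generalization gap is

$$\Theta\Big(\sqrt{\frac{\tau KL}{m}}+\frac{KL}{m}\Big),\qquad L=\min_{j\ge0}\Big\{j\ln n+\ln\Big(e+\frac{\lambda_j^2}{\tau+K/m}\Big)\Big\}. \tag{3}$$

The lower bound holds even when upper bounds on all the $\lambda_j$ are prescribed at once.

**Margin distribution.** The term $j=0$ gives the best existing margin bound for finite classes [8]. The term $j=1$ replaces $\ln m$ in (1) by $\ln n$. More generally, if the training margins are at least $r$ and take at most $j$ values, the worst-case error is

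$$\Theta\Big(\frac Km\min\Big\{j\ln n,\ \ln\frac mK\Big\}\Big).$$

Thus concentrated margins yield an unbounded gain when $m$ is superpolynomial in the rank. When $m$ is polynomial in the rank, all the ratios together yield at most a constant factor.

**Mixture coefficients.** In a cascade, $\ln n$ may be replaced by $\ln(2\sum_t\alpha_tn_t^p/r)$, where $n_t$ is the rank of $\mathcal H_t$. This holds for every $p>1/2$ and fails for $p=1/2$.

**Number of classes.** Section 5 shows that, for the multi-class margin optimized by mdDF, the factor $\ln(m/K)$ is necessary even when $\lambda=0$.

### 1.2 Additional related work

Margin bounds for votes originate with Schapire et al. [3], and bounds sensitive to mixture coefficients were developed by Cortes et al. [5]. Grønlund et al. [6, 7] proved lower bounds in terms of the empirical margin loss, which Larsen and Schalburg [8] matched for finite classes. Later results treat classes of finite VC dimension [9] and finite $\gamma$-VC dimension [10]. The bounds in [6–10] use the margins only through the fraction below a threshold. Our upper bound goes below the lower bounds of [6, 7] by using more information. Our lower bound strengthens theirs by also controlling the rank and every margin ratio. The quantity $\lambda_1^2$ is the empirical C-bound of Lacasse et al. [11].

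The proofs borrow several ideas. Lemma 1 adapts the argument of [8]. Using half of a sample to confine errors to a small region follows Hanneke [12]. The determinant argument in Lemma 2 comes from the theory of volumetric spanners [13, 14], and the product in (2) follows the polynomial method for sets with few distances [15]. Misclassifying rarely sampled points follows [6, 7]. Lemma 4 is an elementary form of a known property of random polytopes [16], and our use of Reed–Solomon codes follows Kautz and Singleton [17].

## 2 Cascaded Deep Forest

We use the model in which (1) is stated. A sample $S$ consists of $m\ge16$ independent points $z=(x,y)$ from a distribution $D$ on $\mathcal X\times\{\pm1\}$. The classes $\mathcal H_1\subseteq\dots\subseteq\mathcal H_T$ are finite sets of functions $\mathcal X\to[-1,1]$, fixed before sampling. An *ensemble* is a function $F=\sum_t\alpha_th_t$, where $h_t\in\mathcal H_t$ and $\alpha$ is a probability vector. As in the analysis of [1], the augmented features are absorbed into the classes. If every $\mathcal H_t$ equals $\mathcal H$ and $T\ge|\mathcal H|$, the ensembles form $\operatorname{conv}\mathcal H$.

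The *rank* of $\mathcal H_t$ is $n_t=\max\{1,\dim\operatorname{span}\mathcal H_t\}$. It is at most $|\mathcal H_t|$ and can be far smaller. For example, forests of depth-$s$ trees on $b$ binary features are polynomials of degree at most $s$, so their rank is at most $(b+1)^s$.

For an ensemble $F$ and $r\in(0,1]$, write

$$\hat R=\Pr_S[yF<r],\qquad K=\frac1{r^2}\sum_t\alpha_t\ln(e|\mathcal H_t|),\qquad M_p=\sum_t\alpha_tn_t^p.$$

By Jensen's inequality, $r^2K\le\ln(e\sum_t\alpha_t|\mathcal H_t|)$. Also $M_1\le\sum_t\alpha_t|\mathcal H_t|$.

Define $\lambda_j$ by (2), where $\gamma_i=\infty$ contributes the factor $1$. The sequence is nonincreasing, and $\lambda_j$ is determined by $r$ and the first $2j$ empirical moments of the margin. It vanishes exactly when the training margins are all at least $r$ and take at most $j$ values. If $\mathbb E_S[yF]\ge r$, minimizing a quadratic in $1/\gamma_1$ gives

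$$\lambda_1^2=\frac{\lambda^2}{1+\lambda^2}. \tag{4}$$

We write $a\lesssim b$ for $a\le Cb$. Constants are universal, except that in Lemma 3 and Theorem 1 they may depend on $p$.

## 3 Generalization Analysis

The product in (2) is small on the sample, but is at least $1$ wherever $F$ errs. It is also close to a fixed low-dimensional space. We use these facts to confine the errors of all ensembles with small $\lambda_j$ to one region of small probability. We begin with a margin bound that benefits from such a region.

**Lemma 1.** *Fix a set $W$ with $\Pr_D[W]\le\beta$, a margin $r$, and $K_0,\Delta\ge1$. For any sample size $m\ge1$, with probability at least $1-3e^{-\Delta}$, all integers $\ell\ge1$ and all ensembles with $K\le K_0$ satisfy*

$$\Pr_D[z\in W,\ yF\le0]-\hat R\lesssim\sqrt{\frac{(\hat R+\beta e^{-\ell})(K_0\ell+\Delta)}{m}}+\frac{K_0\ell+\Delta}{m}. \tag{5}$$

**Proof.** Put $\eta=e^{-\ell}$ and $k=\lceil72\ell/r^2\rceil$. Let $\phi$ equal $1$ below $r/3$, equal $0$ above $2r/3$, and be linear in between. Let $\psi(v)=\mathbb E\phi(\bar\xi)$, where $\bar\xi$ averages $k$ independent signs of mean $v$. Hoeffding's inequality gives $\psi(0)\ge1-\eta$ and $\psi(r)\le\eta$. If $\sigma$ is the sum of the first $k-1$ signs, then

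$$\psi'(v)=\frac k2\,\mathbb E\Big[\phi\Big(\frac{\sigma+1}{k}\Big)-\phi\Big(\frac{\sigma-1}{k}\Big)\Big].$$

Hence $\psi$ is nonincreasing and $|\psi'(v)|\le\frac3r\Pr[r/6\le\bar\xi\le5r/6]$. For $v\notin(0,r)$ this is at most $3\eta/r$.

Let $\bar v$ be the point of $[0,r]$ nearest to $v$, and set $\chi(v)=\psi(\bar v)-\psi(v)-\psi(r)$. Then $|\chi|\le2\eta$, and $\chi$ is $(3\eta/r)$-Lipschitz. With $a=\psi(0)-\psi(r)>1/4$,

$$a\,\mathbf 1[v\le0]\le\psi(v)+\chi(v)\le a\,\mathbf 1[v<r].$$

It therefore suffices to bound $\mathbb E_D-\mathbb E_S$ on $\mathbf 1_W\psi(yF)$ and on $\mathbf 1_W\chi(yF)$.

*The term $\psi$.* Enumerate $\mathcal H_T$ so that each $\mathcal H_t$ is an initial segment, and let $i(h)$ be the position of $h$. For $g\in\mathcal H_T^k$, let $u_g(z)=\mathbf 1_W(z)\mathbb E\phi(\bar\xi)$, where the independent signs now have means $yg_1(x),\dots,yg_k(x)$. Put $b_g=\Delta+\ell+2\sum_{s\le k}\ln(e\,i(g_s))$, so that $\sum_\ell\sum_ge^{-b_g}\le e^{-\Delta}$. By the multiplicative Chernoff bound, with probability at least $1-e^{-\Delta}$, for all $\ell$ and $g$,

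$$\mathbb E_Du_g-\mathbb E_Su_g\le\sqrt{2b_g\mathbb E_Su_g/m}+2b_g/m.$$

Draw each $g_s$ independently, choosing $h_t$ with probability $\alpha_t$. Then $u_g$ has mean $\mathbf 1_W\psi(yF)$, and $b_g$ has mean $O(K_0\ell+\Delta)$. Moreover,

$$\mathbb E_S[\mathbf 1_W\psi(yF)]\le\hat R+\eta\Pr_S[W],$$

and Bernstein's inequality gives $\Pr_S[W]\le2\beta+2\Delta/m$ with probability at least $1-e^{-\Delta}$. Averaging over $g$ and applying Cauchy–Schwarz bounds this term by a constant times the right side of (5).

*The term $\chi$.* Let $Z$ be the supremum of $(\mathbb E_D-\mathbb E_S)[\mathbf 1_W\chi(yF)]$ over ensembles with $K\le K_0$. For independent uniform signs $\varepsilon_s$, let $X_h=\sum_{s\le m}\varepsilon_s\mathbf 1_W(z_s)y_sh(x_s)$. If $m_W$ sample points lie in $W$, then

$$\Pr_\varepsilon\Big[|X_h|>v\sqrt{m_W\ln(e\,i(h))}\Big]\le2(e\,i(h))^{-v^2/2}.$$

Summing over $h$ and integrating gives $\mathbb E\max_h|X_h|/\sqrt{\ln(e\,i(h))}\lesssim\sqrt{m\beta}$. We also have $\sum_t\alpha_t\sqrt{\ln(e|\mathcal H_t|)}\le r\sqrt{K_0}$. Symmetrization, followed by contraction applied to $\chi-\chi(0)$, now gives $\mathbb E|Z|\lesssim\eta\sqrt{K_0\beta/m}$.

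For functions bounded by $b$ with second moments at most $s^2$, Talagrand's inequality [18, Chapter 12] gives $Z\lesssim\mathbb E|Z|+s\sqrt{v/m}+bv/m$ with probability at least $1-e^{-v}$. Take $b=2\eta$, $s=2\eta\sqrt\beta$ and $v=\Delta+\ell$. A union bound over $\ell$ finishes the proof. ∎

The next lemma constructs the region.

**Lemma 2.** *Let $E$ be a linear space of functions of $z$ with dimension at most $d$, where $d\ge1$, and let $q\ge1$ be an integer. A sample $S'$ of size $m'$ determines a set $W$ with the following properties.*

*(a) With probability at least $1-e^{-q/8}$, we have $\Pr_D[W]\le16dq/m'$.*

*(b) If $f$ is within uniform distance $1/(12\sqrt d)$ of a member of $E$ and $\sum_{z\in S'}f(z)^2\le q/16$, then $|f|<1$ outside $W$.*

**Proof.** Say that a list of points $(z_i)$ *covers* $z$ if there are coefficients with $\|c\|_2\le1$ and $\|c\|_1\le\sqrt{2d}$ such that $g(z)=\sum_ic_ig(z_i)$ for all $g\in E$.

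Every finite list has a sublist of at most $2d$ points covering all its members. To see this, regard the evaluation functionals of the points as vectors spanning $\mathbb R^{d'}$, where $d'\le d$. We may assume that $d'\ge1$ and that there are more than $2d'$ vectors. Choose $2d'$ of them to maximize $\det V$, where $V=\sum_iv_iv_i^\top$. For any other vector $v$, put $a=v^\top V^{-1}v$ and $c_i=v_i^\top V^{-1}v$. Then $v=\sum_ic_iv_i$ and $\|c\|_2^2=a$. Maximality gives

$$1\ge\frac{\det(V-v_iv_i^\top+vv^\top)}{\det V}=(1-v_i^\top V^{-1}v_i)(1+a)+c_i^2.$$

Summing over $i$ yields $2d'\ge d'(1+a)+a$. Thus $a<1$, and Cauchy–Schwarz bounds $\|c\|_1$.

Take $q$ disjoint batches of size $b=\lfloor m'/q\rfloor$ from $S'$. Among any $b+1$ points, at most $2d$ are not covered by the others. By exchangeability, the expected mass left uncovered by one batch is at most $2d/(b+1)\le2dq/m'$. Call a batch *good* if this mass is at most $8dq/m'$. The batches are independently good with probability at least $3/4$. By Hoeffding's inequality, at least $q/2$ are good with probability at least $1-e^{-q/8}$.

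Let $W$ consist of the points covered by fewer than $q/4$ batches. On the preceding event, every point of $W$ is left uncovered by at least half of the good batches. This proves (a).

For $z\notin W$, average the representations from the batches covering $z$. Their supports are disjoint, so the average satisfies $\|c\|_2\le2/\sqrt q$ and $\|c\|_1\le\sqrt{2d}$. Hence

$$|f(z)|\le\Big|\sum_ic_if(z_i)\Big|+\frac{1+\sqrt{2d}}{12\sqrt d}\le\frac12+\frac14,$$

which proves (b). ∎

Deep layers may have enormous rank. The tolerance in (b) lets us discard them when their coefficients are small.

**Lemma 3.** *Let $p\in(1/2,1]$, $j\ge1$ and $A\ge1$. There are a number $d$ with $(2A)^j\le d\le(2A)^{Cj}$ and a space $E$ of dimension at most $d$ such that the following holds. Whenever $M_p/r\le A$ and $\gamma_1,\dots,\gamma_j\ge r$, the function $\prod_i(1-yF/\gamma_i)$ is within uniform distance $1/(12\sqrt d)$ of a member of $E$.*

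**Proof.** For integers $s\ge0$, let $E_s$ be spanned by $1$ and the functions $yh(x)$ with $h$ in a class of rank less than $2^s$. The classes are nested, so $\dim E_s\le2^s$. Assign layer $t$ to the least $s$ with $n_t<2^s$, so that $2^s\le2n_t$. This writes each factor as

$$1-yF/\gamma_i=\sum_sf_{i,s},\qquad f_{i,s}\in E_s,\qquad\sum_s2^{ps}\|f_{i,s}\|_\infty\le1+2M_p/r\le3A.$$

Put $\kappa=p-1/2$, $b=(1-2^{-\kappa})^{-1}$ and $\Gamma=(36A\sqrt b)^{2j/\kappa}$. For $\mathbf s=(s_1,\dots,s_j)$, write $|\mathbf s|=\sum_is_i$. Let $E$ be spanned by the products $E_{s_1}\cdots E_{s_j}$ with $2^{|\mathbf s|}\le\Gamma$. Then

$$\dim E\le\sum_{2^{|\mathbf s|}\le\Gamma}2^{|\mathbf s|}\le\Gamma^{1+\kappa}\sum_{\mathbf s}2^{-\kappa|\mathbf s|}=\Gamma^{1+\kappa}b^j=:d.$$

When the product is expanded, the terms with $2^{|\mathbf s|}>\Gamma$ have total uniform norm at most $(3A)^j\Gamma^{-p}$. Finally,

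$$\sqrt d\,(3A)^j\Gamma^{-p}=(3A\sqrt b)^j\Gamma^{-\kappa/2}=12^{-j}\le1/12.\qquad∎$$

**Theorem 1.** *Fix $p\in(1/2,1]$. With probability at least $1-\delta$, for all ensembles $F$, all $r\in(0,1]$, all $\tau\ge\hat R$ and all integers $j\ge0$,*

$$\Pr_D[yF\le0]\le\hat R+C\Big(\sqrt{\frac{\tau\mu_j}{m}}+\frac{\mu_j}{m}\Big),$$

*where*

$$\rho=\tau+\frac Km,\qquad\mu_j=K\Big[j\ln\frac{2M_p}{r}+\ln\Big(e+\frac{\lambda_j^2}{\rho}\Big)\Big]+\ln\frac{\ln m}{\delta}.$$

*If $r$, $j$ and upper bounds on $K$, $M_p$, $\lambda_j$ are fixed before sampling and used in the formula, the last term may be replaced by $\ln(e/\delta)$.*

**Proof.** First fix $r,K_0,A,\Delta$, an order $j\ge1$ and an integer $q\ge8\Delta$. Consider the ensembles with

$$K\le K_0,\qquad M_p/r\le A,\qquad16m\lambda_j^2\le q.$$

Take $E$ and $d$ from Lemma 3. Split $S$ into two parts of size at least $m/3$, and construct $W$ from the first part by Lemma 2. The product attaining the minimum in (2) satisfies the hypotheses of Lemma 2(b). It is at least $1$ wherever $yF\le0$. Thus $W$ contains the errors of every ensemble under consideration.

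Condition on the first part and apply Lemma 1 to the second. Then exchange the parts and average the two inequalities, with weights proportional to the sizes of the parts. The two empirical margin losses average to $\hat R$, and each is at most $3\hat R$. With probability at least $1-8e^{-\Delta}$ we obtain, for all $\ell\ge1$,

$$\Pr_D[yF\le0]-\hat R\lesssim\sqrt{\frac{(\hat R+\beta e^{-\ell})(K_0\ell+\Delta)}{m}}+\frac{K_0\ell+\Delta}{m},\qquad\beta=\frac{48dq}{m}. \tag{6}$$

For $j=0$, Lemma 1 on the whole space gives (6) with $\beta=1$. That case also implies (6) whenever $dq\ge m$.

We next allow the parameters to depend on the sample. The theorem is trivial if $K>m$, so assume $K\le m$, which implies $r\ge m^{-1/2}$. Round $r$ down to a power of two. This increases neither $\hat R$ nor $\lambda_j$, and multiplies $K$ by at most $4$. Obtain $K_0,A,q$ by rounding $K$, $M_p/r$ and $\max\{16m\lambda_j^2,8\Delta\}$ up to powers of two. For $j\ge1$ we need only the cases $dq<m$, in which $A,q\le m$ and $j\le\log_2m$. There are $O(\ln^5m)$ parameter choices. Hence some $\Delta=O(\ln(\ln m/\delta))$ makes (6) hold for all of them with probability $1-\delta$. For fixed parameters, $\Delta=\ln(8/\delta)$ suffices.

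Choose $\ell=\lceil\ln(e+\beta/\rho)\rceil$, so that $\hat R+\beta e^{-\ell}\le2\tau+K/m$. For $j\ge1$, the inequality $m\rho\ge K$ gives $\beta/\rho\lesssim d(\lambda_j^2/\rho+\Delta/K)$. Therefore

$$K\ell\lesssim K\ln d+K\ln(e+\lambda_j^2/\rho)+K\ln(1+\Delta/K)\lesssim\mu_j.$$

For $j=0$, the estimate $K\ell\lesssim\mu_0$ is immediate. Substituting into (6) and using $K\le\mu_j$ completes the proof. ∎

**Remark 1.** If $\mathbb E_S[yF]\ge2r$, we may take $\tau=4\lambda^2$. The orders $j=0,1$ and identity (4) then give (1) with $\mu$ replaced by

$$\mu_*=K\min\Big\{\ln\frac{2M_1}{r},\ \ln\Big(e+\frac1{\lambda^2+K/m}\Big)\Big\}+\ln\frac{\ln m}{\delta}. \tag{7}$$

The factor multiplying $K$ now stays bounded as the sample grows.

## 4 Lower Bounds

To control the margin ratios we must prescribe the values of a vote exactly.

**Lemma 4.** *Let $|\Omega|=u$, $k\ge1$ and $0<\theta\le1/2$. There is a class $\mathcal G\subseteq\{\pm1\}^\Omega$ with $|\mathcal G|\lesssim u^4e^{4k\theta^2}$ whose convex hull contains $-\theta\mathbf 1_J$ for every $J\subseteq\Omega$ with $|J|\le k$.*

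**Proof.** Fix $J$. For a uniform sign vector $g$, let $w(g)=\prod_{\omega\in J}(1-2\theta g(\omega))\ge0$. Then

$$\mathbb Ew=1,\qquad\mathbb E[wg]=-2\theta\mathbf 1_J,\qquad\mathbb Ew^2\le e^{4k\theta^2}.$$

Draw $\lceil8u^2(u+1)e^{4k\theta^2}\rceil$ independent vectors. By Chebyshev's inequality, with probability at least $1/2$, the averages of $w$ and of all coordinates of $wg$ are within $1/(2u)$ of their means. In that event, $f=\sum w(g)g/\sum w(g)$ satisfies $\|f+2\theta\mathbf 1_J\|_\infty\le1/u$. There are at most $2^u$ sets $J$. Hence, with positive probability, the union of $u+1$ independent repetitions supplies such an $f$ for every $J$.

Add the vectors $\pm1$ and $\pm(2\cdot\mathbf 1_{\{\omega\}}-1)$ for $\omega\in\Omega$. Their convex hull contains the unit $\ell_1$ ball, and hence contains $v=-2\theta\mathbf 1_J-f$. Now $(f+v)/2=-\theta\mathbf 1_J$. ∎

**Lemma 5.** *Let $b\ge0$, $\ell\ge1$ and $\pi=(b+\sqrt{b\ell}+\ell)/m\le1/2$. Given at least $20e^{20\ell}$ points of mass $\pi$ each, with probability at least $1-e^{-5}$ one of them occurs at most $b$ times in $S$.*

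**Proof.** Let $P=\mathrm{Bin}(m,\pi)$, $P'=\mathrm{Bin}(m,\lfloor b\rfloor/m)$ and $I=[0,b]$. An integer mean of a binomial distribution is a median, so $P'(I)\ge1/2$. Data processing and the chi-squared bound on Bernoulli relative entropy give

$$\frac12\ln\frac1{P(I)}-\ln2\le\mathrm{KL}(P'\|P)\le\frac{2(m\pi-\lfloor b\rfloor)^2}{m\pi}\le\frac{2\ell(\sqrt b+2\sqrt\ell)^2}{b+\ell}\le10\ell.$$

Thus $P(I)\ge e^{-20\ell}/4$. Multinomial counts are negatively associated [19], so the probability that all counts exceed $b$ is at most the product of the individual probabilities. This product is at most $e^{-5}$. ∎

In the next theorem and its consequences, $K$ denotes $\ln N/r^2$. For a single class of size at most $N$, the quantity called $K$ in Section 2 is at most twice this.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $0<r\le c$, and let $m$ and $N\ge n\ge3$ be integers satisfying*

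$$K\le cm,\qquad n\ge(K\ln m)^{32}.$$

*Let $\Lambda_0=1$, let $\Lambda_1,\Lambda_2,\ldots\ge0$, and suppose that $0\le\tau\le c\Lambda_j$ for every $j\ge0$. Put*

$$\rho=\tau+K/m,\qquad L=\min_{j\ge0}\{j\ln n+\ln(e+\Lambda_j/\rho)\}.$$

*There are a distribution $D$ and a class $\mathcal H$ of $\pm1$-valued functions, of size at most $N$ and rank at most $n$, for which the following holds with probability at least $0.9$. Some $F\in\operatorname{conv}\mathcal H$ satisfies*

$$\hat R\le\tau,\qquad\mathbb E_S[yF]\ge2r,\qquad\lambda_j^2\le\Lambda_j\ \text{ for all }j,$$

*and*

$$\Pr_D[yF<0]\ge\tau+c\Big(\sqrt{\frac{\tau KL}{m}}+\frac{KL}{m}\Big).$$

**Proof.** *Parameters.* We have $n\ge K\ge c^{-2}$, $\rho\le2c$ and

$$\min\{\ln n,\ln(1/\rho)\}\le L\le\ln(e+m).$$

By taking $c$ small, we may therefore assume that $K$, $n$ and $L$ exceed any given constant. Let $Q$ be a power of two in $[n^{1/32},2n^{1/32})$, and set

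$$\ell=\frac L{2000},\qquad q=\lceil20e^{20\ell}\rceil,\qquad d=\Big\lceil\frac{\ln q}{\ln Q}\Big\rceil,$$

$$B=\Big\lfloor\frac{\ln N}{\ln n}\Big\rfloor,\qquad k_0=2\Big\lfloor\frac{\ln n}{2^{14}r^2}\Big\rfloor,\qquad k=\frac{Bk_0}2.$$

Then $\ell\ge1$, $q\le e^{L/64}$ and $d\le L\le Q/8$. Also $B,k_0\le K$ and $2^{-16}K\le k\le K$.

*The distribution.* A *group* is a copy of a set of $q$ distinct polynomials of degree less than $d$ over $\mathbb F_Q$. Such a set exists because $q\le Q^d$. A *block* consists of $k_0$ groups. Let $U$ be the disjoint union of $B$ blocks, so that it has $2k$ groups, and let $\mathcal X=U\cup\{x_0\}$. All labels are $+1$.

Put $b=\tau m/k$. Give each point of $U$ mass $\pi=(b+\sqrt{b\ell}+\ell)/m$, and give the remaining mass to $x_0$. For $0\le j<d$ we have $j\ln n\le32\ln q\le L/2$. The definition of $L$ then implies $\Lambda_j\ge\rho(e^{L/2}-e)$. Since $L$ is large,

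$$\Pr_D[U]=2kq\pi\le3q\ell\rho\le\Lambda_j/200\qquad(0\le j<d). \tag{8}$$

The case $j=0$ shows that $D$ is well defined and $\pi\le1/2$.

*The base class.* Apply Lemma 4 to $\Omega=[k_0]\times\mathbb F_Q$, with sparsity $k_0$ and $\theta=8r(1+1/Q)\le16r$. Here $|\Omega|\le2n^{1/16}$ and $4k_0\theta^2\le\frac18\ln n$, so $|\mathcal G|\lesssim n^{3/8}$.

For $i\in\mathbb F_Q$, define a map $\varphi_i$ from a block to $\Omega$ by sending the polynomial $x$ in group $s$ to $(s,x(i))$. The class $\mathcal G'=\{g\circ\varphi_i:g\in\mathcal G,\ i\in\mathbb F_Q\}$ has size $O(n^{13/32})$, hence at most $\sqrt n$.

Let $\mathcal H$ contain the two constants $\pm1$, together with all functions that agree on each block with some member of $\mathcal G'$ and take either sign at $x_0$. Then

$$|\mathcal H|\le2n^{B/2}+2\le N,\qquad\dim\operatorname{span}\mathcal H\le B\sqrt n+2\le n.$$

*The ensemble.* Call a point of $U$ *light* if it occurs at most $b$ times in $S$. By Lemma 5 and Markov's inequality, at least $k$ groups contain a light point with probability at least $1-2e^{-5}$. With probability at least $0.98$, we also have $\Pr_S[U]\le50\Pr_D[U]$. Assume that both events occur. Choose one light point from each of $k$ groups, and call the resulting set $J$.

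If the group of $x$ contains a chosen polynomial $x^*$, let

$$a(x)=\frac{|\{i\in\mathbb F_Q:x(i)=x^*(i)\}|}{Q}.$$

At all other points, including $x_0$, let $a(x)=0$. Then $a=1$ on $J$. Distinct polynomials in a group agree at fewer than $d$ arguments, so $a\in\{0,1/Q,\dots,(d-1)/Q\}$ outside $J$.

Within one block, let $J_i$ be the image of its chosen points under $\varphi_i$. Since $|J_i|\le k_0$,

$$-\theta a=\frac1Q\sum_{i\in\mathbb F_Q}(-\theta\mathbf 1_{J_i})\circ\varphi_i\in\operatorname{conv}\mathcal G'$$

on that block. The convex hull of a Cartesian product is the product of the convex hulls, so $-\theta a\in\operatorname{conv}\mathcal H$. Averaging with the constant $8r$ gives

$$F=4r\big(1-(1+1/Q)a\big)\in\operatorname{conv}\mathcal H.$$

*Verification.* On $J$ we have $F=-4r/Q$. Elsewhere $F$ takes at most $d$ values, all in $[3r,4r]$. Hence $\hat R=\Pr_S[J]\le kb/m=\tau$, and $\mathbb E_S[yF]\ge3r(1-\tau)-4r\tau\ge2r$.

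For $j\ge d$, use the positive values of $F$ as the finite $\gamma_i$ in (2). The product vanishes outside $J$, so

$$\lambda_j^2\le\tau\Big(1+\frac4{3Q}\Big)^{2d}\le2\tau\le\Lambda_j.$$

For $1\le j<d$, use the single finite value $\gamma_1=4r$. By (8),

$$\lambda_j^2\le4\,\mathbb E_Sa^2\le4\Pr_S[U]\le\Lambda_j.$$

Finally,

$$\Pr_D[yF<0]=k\pi=\tau+\sqrt{\frac{\tau k\ell}{m}}+\frac{k\ell}{m},$$

and $k\ell$ is at least a universal constant times $KL$. ∎

In this range $\ln(2n/r)\le2\ln n$. Theorem 2 and the fixed-parameter form of Theorem 1 therefore prove (3) at constant confidence.

**Remark 2.** Bound (7) is the optimal form of (1) in this range. Given $\bar\lambda\in[0,1]$, take $\Lambda_j=\bar\lambda^2/(1+\bar\lambda^2)$ for all $j\ge1$, and $\tau=c\Lambda_1$. By (4), the resulting ensemble has $\lambda\le\bar\lambda$. Its gap is $\Omega(\bar\lambda\sqrt{KL/m}+KL/m)$, where

$$L\ge\min\Big\{\ln n,\ \ln\Big(e+\frac1{\bar\lambda^2+K/m}\Big)\Big\}.$$

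**Remark 3.** Fix $j\ge1$. Take $\tau=0$, $\Lambda_i=1$ for $i<j$, and $\Lambda_i=0$ for $i\ge j$. This gives the rate $\Theta(\frac Km\min\{j\ln n,\ln\frac mK\})$ for margins taking at most $j$ values. In particular, for $n=N\le m$, equal margins give the worst-case error

$$\Theta\Big(\frac{\ln^2N}{r^2m}\Big).$$

Two-valued margins give the same rate, although their ratio $\lambda$ can be a positive constant.

We now show that the restriction on $p$ in Theorem 1 is necessary. Layers with very small coefficients can remove all the variance from an ensemble without correcting its errors.

**Theorem 3.** *For every sufficiently large $m$, there are nested classes and a distribution such that, with probability at least $0.99$, some ensemble has all training margins equal to $r=1/4$ and satisfies*

$$\sum_t\alpha_t\ln(e|\mathcal H_t|)=O(\ln\ln m),\qquad M_{1/2}=O(\ln^{3/2}m),\qquad\Pr_D[yF<0]=\Omega\Big(\frac{\ln m}{m}\Big).$$

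*Thus Theorem 1 fails for $p\le1/2$, where it would give error $O((\ln\ln m)^2/m)$.*

**Proof.** Let $s=\lfloor\frac12\log_2m\rfloor$, $|U|=2^s$ and $\mathcal X=U\cup\{x_0\}$, with all labels $+1$. Give each point of $U$ mass $\ell/m$, where $\ell=\frac1{20}\ln(2^s/20)$, and give the rest to $x_0$. By Lemma 5 with $b=0$, the sample misses a point of $U$ with probability at least $0.99$.

Put $i_0=\lceil3\log_2s\rceil$ and $\epsilon_i=2\sqrt{s/2^i}$. For $i_0\le i<s$, choose sign functions $g_{i,1},\dots,g_{i,2^i}$ on $U$, extended by zero at $x_0$, such that

$$f_{i,a}(x)=2^{-i}\sum_lg_{i,l}(a)g_{i,l}(x)$$

satisfies $|f_{i,a}(x)|\le\epsilon_i$ for all distinct $a,x\in U$. For each $i$, random signs fail with probability at most $4^se^{-2s}<1$, so such functions exist. Set $f_{s,a}=\mathbf 1_{\{a\}}$. Since $f_{i,a}(a)=1$ for every $i$, the functions

$$h_{i,a}=\frac{f_{i-1,a}-f_{i,a}}{2\epsilon_{i-1}}\qquad(i_0<i\le s)$$

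take values in $[-1,1]$.

Let $\mathcal G_{i_0}$ consist of $0$, $1$ and all $\pm g_{i_0,l}$. For $i>i_0$, let $\mathcal G_i=\mathcal G_{i-1}\cup\{h_{i,a}:a\in U\}$. The rank of $\mathcal G_i$ is at most $2^{i+1}$. Also $\ln|\mathcal G_{i_0}|=O(\ln s)$ and $\ln|\mathcal G_s|=O(s)$. Use $\mathcal G_{i_0}$ for the first $2^{i_0}+2$ layers, followed by one layer for each later class.

For a missed point $a$, take

$$F=\frac14-\frac12f_{i_0,a}+\sum_{i=i_0+1}^s\epsilon_{i-1}h_{i,a}=\frac14-\frac12\mathbf 1_{\{a\}}.$$

The later layers have total weight $O(1/s)$. Thus $F$ is an ensemble once the unused weight is assigned to the zero function in an initial layer. Its training margins equal $1/4$, and its error is $\ell/m$. Furthermore, $\sum_t\alpha_t\ln(e|\mathcal H_t|)=O(\ln s)$ and

$$M_{1/2}\le2^{(i_0+1)/2}+\sum_{i=i_0+1}^s\epsilon_{i-1}2^{(i+1)/2}=O(s^{3/2}).\qquad∎$$

## 5 Margin Distribution Optimization

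### 5.1 The penalty on large margins

Fix a small constant $r$, and take $n=N$ and $m=\lfloor\exp(N^{1/40})\rfloor$ with $N$ large. By Theorem 1, every ensemble whose training margins equal $r$ has error $O(\ln^2N/m)$. The construction of Theorem 2, with $\tau=0$ and all $\Lambda_j=1$, has training margins in $[3r,4r]$ and error $\Omega(N^{1/40}/m)$.

Consider any bound, valid with probability $0.9$, that depends only on $m$, $N$ and the training margins and never worsens when margins increase. It must assign error $\Omega(N^{1/40}/m)$ to the equal margins as well. Its coefficient of $1/m$ is therefore polynomial in $N$, whereas the optimal coefficient is polylogarithmic.

This supplies a justification for the two-sided loss of [1] in the binary case. With target margin $\gamma\in[r,1)$ and weight $\nu\in[0,1]$, that loss is

$$\ell_{\rm md}(v)=\begin{cases}(v-\gamma)^2/\gamma^2,&v\le\gamma,\\ \nu(v-\gamma)^2/(1-\gamma)^2,&v>\gamma.\end{cases}$$

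For $\nu>0$ we have $\lambda_1^2\le\mathbb E_S[\ell_{\rm md}(yF)]/(\nu\gamma^2)$, so $1/\nu$ enters Theorem 1 only inside a logarithm. In the range of Theorem 2 with $\gamma=r$, zero training loss guarantees error $O(K\ln n/m)$ for every $\nu>0$. For $\nu=0$, zero training loss permits error $\Omega(K\ln(m/K)/m)$.

### 5.2 Multi-class margins

For vector-valued predictions, mdDF uses the margin $F^y-\max_{i\ne y}F^i$. The maximum can conceal the variation on which Theorem 1 relies.

**Theorem 4.** *Let $r,m,N,n$ be as in Theorem 2. There is a three-class problem with at most $N$ probability-vector-valued base predictors, whose coordinates span a space of dimension at most $n$, for which the following holds. With probability at least $0.9$, some ensemble has every training margin equal to $r/3$ and error at least $cK\ln(m/K)/m$.*

**Proof.** Use the construction of Theorem 2 with $\tau=0$ and all $\Lambda_j=1$, so that $L\ge\ln(m/K)$. Assign every point to class 1, and replace each $h\in\mathcal H$ by

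$$\tilde h=\tfrac13(1,1,1)+\tfrac19\,(r+h,\ h-2r,\ r-2h).$$

This is a probability vector. Its coordinates lie in $\operatorname{span}\mathcal H$, which contains the constants. The ensemble corresponding to $F$ has margin $\frac13\min\{r,F\}$. This equals $r/3$ on the sample and is negative wherever $F<0$. ∎

## 6 Conclusion

Formula (3) gives the worst-case value of the margin ratios of all orders, up to constant factors. For binary ensembles, concentrated margins replace the logarithm of the sample size by the logarithm of the rank, once for each margin level. The improvement extends to cascades through $\sum_t\alpha_tn_t^p$ exactly when $p>1/2$, and it does not extend to the usual multi-class margin.

Like (1), these results concern guarantees that hold for all ensembles, so they do not show that mdDF itself returns a worst-case one. The matching lower bound assumes a small margin parameter and $n\ge(K\ln m)^{32}$. We have not optimized this exponent or determined the rate for smaller ranks.
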